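# Communication Radius Versus Sampling Interval in Distributed Control of Pendulum Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many hops a static sample-and-hold gain must span to stabilize rings of coupled inverted pendulums, uniformly in their size, at a long sampling interval $T$. Suppose that the gains are identical along the ring, or are arbitrary but keep the overshoot polynomial in $T$. Then the least radius grows like $T$ for weak springs and like $T\log T$ for critical springs, with explicit sharp constants. It is infinite for strong springs. On even rings, gains that alternate between neighbors remove the logarithm, at the unavoidable price of exponential overshoot. For identical gains of radius $R$ on large rings with a fixed clock, the best average interval over all synchronous event-triggering rules has order $R$. A linear lower bound under limited overshoot is also proved for a general class of underactuated agents. The lower bounds hold for an exactly known plant, so no amount of data removes them.

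## I. Introduction

The communication load of a network system depends on how often its agents transmit and on how far their messages travel. Event-triggering schemes (ETSs) reduce the first quantity. Wang, Sun, Wang, Allgöwer and Chen [1] use noisy data to co-design a dynamic distributed ETS and a static gain acting on the held states of each agent and its neighbors. They test the design on spring-coupled inverted pendulums, and they suggest three ways of making their criterion certify longer sampling intervals.

This raises a question about the architecture itself. With perfect data and a lossless criterion, how long could the interval be, and how far must the gain reach to make it longer? A centralized gain can stabilize the pendulums of [1] at every interval, so any obstruction comes from locality.

Earlier work treats mostly one side of this question. Admissible sampling intervals are certified from data in [2], and sparse gains and ETSs are co-designed from data in [3]. Optimal gains of spatially invariant systems decay with distance [4]. Sufficient radii for stability and near-optimality are given in [5], and [6] adds the memory horizon. The closest studies of the interplay between space and time concern communication delays [7], [8]. To our knowledge, these works give neither a necessary radius as a function of the sampling interval nor a matching design.

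We obtain both for rings of the pendulums in [1]. For gains of large radius $R$ that are identical along the ring, the results are as follows. The constants $v,\beta,\nu$ are given explicitly below.

| Springs | Longest periodic interval | Best average interval, synchronous triggers |
|---|---|---|
| weak | $\sim R/v$ | $\Theta(R)$ |
| critical | $\sim \pi R/(\beta\log R)$ | $\Theta(R)$ |
| strong | below $\pi/\nu$ | $\Theta(R)$ |

The parameters used in [1] are exactly critical. Our contributions are these.

**c1)** We find the sharp radius for periodic transmission, both for identical gains and for arbitrary gains with polynomial overshoot. At critical springs, we show that the law fails if both restrictions are dropped.

**c2)** For identical gains, we find the order of the least average transmission rate over all synchronous triggers, including noncausal ones.

**c3)** Under an overshoot constraint, we prove a linear lower bound for a class of unstable underactuated agents, and we transfer the radius bounds to the data-driven ETS of [1].

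Section II reduces the problem to weighted polynomial approximation. Section III states and proves the results, Section IV evaluates them, and Section V concludes.

*Notation.* Norms are Euclidean or induced, logarithms are natural, and $\mathcal P_R$ is the set of real polynomials of degree at most $R$. AGM denotes the arithmetic–geometric mean. Positive constants $c,C$ may change between occurrences. They depend only on the agent parameters and, in Theorem 3, on the clock step.

## II. Problem Formulation

### A. Sampled-data control of pendulum networks

Consider $N\ge3$ linearized inverted pendulums on a ring with Laplacian $L$. After rescaling the input,

$$\ddot\varphi=S\varphi+u,\qquad S:=aI-bL. \tag{1}$$

Here $a>0$ is gravity divided by length, and $b>0$ is the spring constant divided by the moment of inertia. Agent $i$ has state $x_i=(\varphi_i,\dot\varphi_i)$. As $N\to\infty$, the eigenvalues of $S$ become dense in $\mathcal I:=[a-4b,a]$.

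The springs are *weak*, *critical* or *strong* according as $a>4b$, $a=4b$ or $a<4b$. Put $\beta:=\sqrt a$. In the first two cases put $\alpha:=\sqrt{a-4b}$, and in the third put $\nu:=\sqrt{4b-a}$.

Transmissions occur at multiples of a clock step $\delta$ with $(4b-a)\delta^2<\pi^2$, and all agents transmit at time $0$. With $\hat x_j$ the last state sent by agent $j$, the controller is

$$u_i(t)=\sum_jK_{ij}\hat x_j(t). \tag{2}$$

The gain has *radius* $R\ge1$ if $K_{ij}=0$ whenever $i$ and $j$ are more than $R$ hops apart. The gains of [1] have radius one. A gain is *homogeneous* if $K_{ij}$ depends only on $i-j$ modulo $N$.

A family of gains, one for each ring, is *uniformly stabilizing with overshoot* $\Gamma$ if

$$\|x(t)\|\le\Gamma e^{-\varepsilon t}\|x(0)\|,\qquad t\ge0, \tag{3}$$

with $\Gamma\ge1$ and $\varepsilon>0$ independent of $N$. For periodic transmission with interval $T=h\delta$, define two minimal radii:

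- $R_\Gamma(T)$ is the least radius at which arbitrary gains achieve (3) with the given $\Gamma$.
- $R_{\rm hom}(T)$ is the least radius at which homogeneous gains achieve (3) with some $\Gamma$.

### B. Modal system representation

System (1) is a special case of

$$\dot x=(I\otimes A_0+L\otimes A_1)x+(I\otimes B_0)u. \tag{4}$$

Let $F(\mu):=A_0+\mu A_1$. For a matrix polynomial $\bar K$, set

$$\Phi_t(\mu):=I+\int_0^te^{F(\mu)\tau}d\tau\,\big(F(\mu)+B_0\bar K(\mu)\big). \tag{5}$$

The first lemma is a spatial averaging argument in the spirit of [4].

**Lemma 1 (Averaging).** *Suppose that, for infinitely many $N$, some gain of radius $R$ gives $\|x(t)\|\le\Gamma\|x(0)\|$ on $[0,T]$ when the input $Kx(0)$ is held. Then there is a real matrix polynomial $\bar K$ of degree at most $R$ with $\|\Phi_t(\mu)\|\le\Gamma$ for all $t\in[0,T]$ and $\mu\in[0,4]$.*

*Proof.* For $\vartheta\in(2\pi/N)\mathbb Z$, the vector $f_\vartheta:=N^{-1/2}(e^{\mathrm ij\vartheta})_j$ is an eigenvector of $L$ with eigenvalue $\mu=2-2\cos\vartheta$. Multiply the transition matrix by $f_\vartheta^*\otimes I$ on the left and $f_\vartheta\otimes I$ on the right, and take the real part. This does not increase the norm. The result is (5) with

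$$\bar K=\frac1N\sum_{i,j}K_{ij}\cos\big(\operatorname{dist}(i,j)\,\vartheta\big),$$

which is a polynomial of degree at most $R$ in $\mu$.

For small $t$, the integral in (5) is invertible uniformly in $\mu$. Hence $B_0\bar K$ is bounded at the eigenvalues, independently of $N$. The eigenvalues become dense, so a subsequence of these polynomials converges. Its limit gives the claim. ∎

For the pendulums, write $s=a-b\mu=\omega^2$. Under a homogeneous gain, each mode obeys

$$\ddot\varphi=s\varphi-(s+q)\hat\varphi-p\,\hat{\dot\varphi},$$

where $p,q$ are trigonometric polynomials in $\vartheta$. Their real parts belong to $\mathcal P_R$ as functions of $s$, and their imaginary parts are $\sin\vartheta$ times such polynomials. Conversely, any $p,q\in\mathcal P_R$ define a homogeneous gain of radius $R$ through $p(S)$ and $q(S)$.

Put

$$\sigma(s):=\frac{\sinh T\omega}{\omega},\qquad \gamma(s):=\frac{\cosh T\omega-1}{s},\qquad r:=\cosh T\omega-p\sigma,\qquad \kappa:=q\gamma .$$

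The functions $\sigma$ and $\gamma$ are entire in $s$. Integration gives

$$\Phi_T=\begin{bmatrix}1-\kappa&\sigma-p\gamma\\-q\sigma&r\end{bmatrix},\qquad \operatorname{tr}\Phi_T=1+r-\kappa,\qquad \det\Phi_T=r+\kappa. \tag{6}$$

For real $p,q$, the Jury test shows that $\Phi_T$ is Schur exactly when

$$\kappa>0,\qquad -1<r<1-\kappa. \tag{7}$$

This leads to the approximation error

$$\mathcal E(R,T):=\min_{p\in\mathcal P_R}\ \max_{s\in\mathcal I}\,|\cosh T\omega-p(s)\sigma(s)|.$$

**Lemma 2 (Reduction).** *Let $a\ge4b$ and $T\ge1$.*

*(i) The hypothesis of Lemma 1 implies $\mathcal E(R,T)\le\Gamma$. If $R\ge R_{\rm hom}(T)$, then $\mathcal E(R,T)\le2$.*

*(ii) If $\mathcal E(R,T)\le1/2$, then homogeneous gains of radius $R$ achieve (3) with overshoot $\Gamma_0$, where $\Gamma_0=C$ for weak springs and $\Gamma_0=CT$ for critical springs.*

*Proof.* (i) The first claim holds because $r$ is an entry of $\Phi_T$. For a stabilizing homogeneous gain, $|2r+1|=|\operatorname{tr}\Phi_T+\det\Phi_T|\le3$ in every mode. Thus $|\operatorname{Re}r|\le2$, and we pass to the limit as in Lemma 1.

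(ii) Take the minimizing $p$ and the constant $q=1/(4\gamma(a))$. Then $0<\kappa\le1/4$, so (7) holds. Let $\ell:=\gamma/\sigma=\tanh(T\omega/2)/\omega$. Since $\sigma-p\gamma=\ell(1+r)$, the transition matrix in the coordinates $(\varphi/\ell,\dot\varphi)$ is

$$M=\begin{bmatrix}1-\kappa&1+r\\-\kappa&r\end{bmatrix}. \tag{8}$$

This matrix is bounded and Schur, and one eigenvalue has modulus at most $|\det M|^{1/2}\le\sqrt{3/4}$. Unitary triangularization therefore gives $\|M^k\|\le C$ for all $k$.

Between samples,

$$\dot\varphi(t)=\frac{\dot\varphi(0)\sinh\omega(T-t)+\dot\varphi(T)\sinh\omega t}{\sinh\omega T}.$$

Hence $|\dot\varphi(t)|$ and $|\varphi(t)-\varphi(0)|/\ell$ are at most $|\dot\varphi(0)|+|\dot\varphi(T)|$. Because $c\le\ell\le\min\{T/2,1/\alpha\}$, we obtain $\|x(t)\|\le\frac12\Gamma_0\|x(0)\|$. Compactness of $\mathcal I$ gives exponential decay uniformly in $N$. Together these yield (3) for small $\varepsilon$. ∎

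## III. Main Results

### A. Minimal radius for periodic transmission

**Theorem 1 (Minimal radius).**

*(a) For weak springs and large $T$,*

$$vT-C\log(\Gamma T)\le R_\Gamma(T)\le vT+C\log T,\qquad v:=\frac{\alpha\beta}{\operatorname{AGM}(\alpha,\beta)\,\log\frac{\beta+\alpha}{\beta-\alpha}}.$$

*(b) For critical springs and large $T$,*

$$\frac\beta\pi\,T\log\frac{T}{\log(e\Gamma)}-CT\le R_\Gamma(T)\le\frac\beta\pi\,T\log T+CT(\log T)^{1/3}.$$

*In (a) and (b), the upper bounds require $\Gamma\ge\Gamma_0$. The lower bounds hold for all $\Gamma\ge1$, even if (3) is imposed only for infinitely many $N$. The same bounds hold for $R_{\rm hom}(T)$, with $\Gamma=2$ on the left.*

*(c) For strong springs, $R_{\rm hom}(T)$ is finite if $T<\pi/\nu$. If $T\ge\pi/\nu$, no family of gains satisfies (3).*

*Proof.* By Lemma 2, parts (a) and (b) reduce to estimates of $\mathcal E$. Write $r=\sigma(\psi-p)$, where

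$$\psi(s):=\omega\coth T\omega=\frac1T+\sum_{k\ge1}\Big(\frac2T-\psi_k(s)\Big),\qquad \psi_k(s):=\frac{2\zeta_k}{T(s+\zeta_k)},\qquad \zeta_k:=\frac{\pi^2k^2}{T^2}. \tag{9}$$

Parametrize $\mathcal I$ by $s(\theta)=\alpha^2\cos^2(\theta/2)+\beta^2\sin^2(\theta/2)$. For $\zeta\ge0$ with $\alpha^2+\zeta>0$, put $\alpha_\zeta:=\sqrt{\alpha^2+\zeta}$, $\beta_\zeta:=\sqrt{\beta^2+\zeta}$, and

$$g_\zeta:=\log\frac{\beta_\zeta+\alpha_\zeta}{\beta_\zeta-\alpha_\zeta},\qquad \langle H\rangle_\zeta:=\frac1\pi\int_0^\pi H(\theta)\,\frac{\alpha_\zeta\beta_\zeta}{s(\theta)+\zeta}\,d\theta .$$

We have

$$s(\theta)+\zeta=\tfrac14(\alpha_\zeta+\beta_\zeta)^2\,|1-e^{-g_\zeta+\mathrm i\theta}|^2. \tag{10}$$

Thus $\langle\cdot\rangle_\zeta$ is the Poisson average at the point $e^{-g_\zeta}$ of the unit disc. In particular,

$$\langle\log(s+\zeta)\rangle_\zeta=2\log\frac{2\alpha_\zeta\beta_\zeta}{\alpha_\zeta+\beta_\zeta}\le\log(4\alpha_\zeta^2). \tag{11}$$

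For weak springs, Gauss's integral for the AGM gives $\langle\omega\rangle_0=vg_0$.

*Step 1: a bound from one pole.* Fix $k$. Let $p_k\in\mathcal P_R$ minimize $\max_{\mathcal I}\sigma|\psi_k-p_k|$, with minimum $\mathcal E_k$. By Chebyshev's alternation theorem, the weighted error equioscillates at $R+2$ points $s_j$.

Let $\Lambda H=\sum_jc_jH(s_j)$ be the divided difference at these points. It annihilates $\mathcal P_R$, and its coefficients alternate in sign. Therefore

$$|\Lambda\psi_k|=\mathcal E_k\sum_j\frac{|c_j|}{\sigma(s_j)},\qquad |\Lambda\psi|\le\mathcal E\sum_j\frac{|c_j|}{\sigma(s_j)}.$$

All the numbers $\Lambda\psi_l=(-1)^{R+1}(2\zeta_l/T)\prod_j(s_j+\zeta_l)^{-1}$ have the same sign. By (9), $|\Lambda\psi|\ge|\Lambda\psi_k|$, so $\mathcal E\ge\mathcal E_k$.

Set $\zeta=\zeta_k$. The polynomial $Q:=1-p_k/\psi_k\in\mathcal P_{R+1}$ satisfies $Q(-\zeta)=1$, and $|Q|\le\mathcal E/(\sigma\psi_k)$ on $\mathcal I$. The inequalities $\sinh\xi/\xi\ge e^\xi/(1+2\xi)$ and $1+2T\omega\le(1+\pi k)(1+s/\zeta)$ give

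$$\sigma\psi_k\ge\frac{e^{T\omega}}{(1+\pi k)(1+s/\zeta)^2}.$$

With $z=e^{\mathrm i\theta}$, the function $z^{R+1}Q(s)$ is a polynomial in $z$, and $s=-\zeta$ at $z=e^{-g_\zeta}$. Subharmonicity gives $-(R+1)g_\zeta\le\langle\log|Q|\rangle_\zeta$. Using (11), we conclude that

$$(R+1)g_\zeta\ge T\langle\omega\rangle_\zeta-\log\!\big(16(1+\pi k)(1+\alpha^2/\zeta)^2\,\mathcal E\big). \tag{12}$$

*Step 2: the lower bounds.* Suppose $\mathcal E\le\Gamma$. For weak springs take $k=1$. Both $g_\zeta$ and $\langle\omega\rangle_\zeta$ are within $O(T^{-2})$ of their values at $\zeta=0$. Then (12) gives the lower bound in (a).

For critical springs put $\tau:=\pi k/(\beta T)$. Then $g_\zeta=2\operatorname{arsinh}\tau\le2\tau$, and the substitution $y=\sin(\theta/2)$ gives

$$\langle\omega\rangle_\zeta\ge\frac{2\beta\tau}\pi\int_0^1\frac{y\,dy}{y^2+\tau^2}\ge\frac{2\beta\tau}\pi\log\frac1\tau .$$

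Hence

$$R+1\ge\frac{\beta T}\pi\Big(\log\frac{\beta T}{\pi k}-\frac{\log(16(1+\pi k)\Gamma)}{2k}\Big).$$

The choice $k=\lceil\log(e\Gamma)\rceil$ gives the lower bound in (b).

*Step 3: the upper bound for weak springs.* Expand $\omega(\theta)=w_0-2\sum_{j\ge1}w_j\cos j\theta$. We have

$$\omega=\frac1\pi\int_0^\infty\Big(1-\frac\zeta{s+\zeta}\Big)\zeta^{-1/2}d\zeta,$$

and $1/(s+\zeta)$ is a positive multiple of a Poisson kernel. Thus $w_j\ge0$.

By (10), $\omega=\frac{\alpha+\beta}2(1-e^{-g_0}z)^{1/2}(1-e^{-g_0}/z)^{1/2}$. The series therefore converges absolutely at $\theta=\mathrm ig_0$, with sum zero. This gives $w_0=2\sum w_j\cosh jg_0$, and so

$$vg_0=\langle\omega\rangle_0=2\sum_{j\ge1}w_j\sinh jg_0\ge2g_0\sum_{j\ge1}jw_j .$$

Let $n:=R+1\ge vT$. It follows that

$$dm:=\frac1\pi\Big(n-2T\sum_{j\ge1}jw_j\cos j\theta\Big)d\theta$$

is a positive measure on $[0,\pi]$, with mass $n$ and density at most $n$. Define $U(s):=\int\log(|s-s(\theta)|/a)\,dm(\theta)$. Integrate the expansions

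$$\log|2\cos\theta'-2\cos\theta|=-2\sum_{j\ge1}\frac{\cos j\theta'\cos j\theta}j,\qquad \log(2\cosh g_0-2\cos\theta)=g_0-2\sum_{j\ge1}\frac{e^{-jg_0}\cos j\theta}j$$

against $m$. The result is

$$U(s)-U(0)=-T\omega-(n-vT)g_0,\qquad s\in\mathcal I. \tag{13}$$

Cut $\mathcal I$ into $n$ consecutive cells of mass one. Choose an interior node $s_j$ in each cell, and now let $Q(s):=\prod_j\big((s-s_j)/a\big)$. Every factor has modulus at most one on $[0,a]$.

Fix $s\in\mathcal I$. Discard the two extreme nodes and the node in the cell of $s$. Each remaining node is at least as close to $s$ as every point of the next cell away from $s$. This comparison leaves at most three cells unused. Each of them contributes at least $-C\log(2n)$ to $U(s)$, by the density bound and $|s(\theta)-s(\theta')|\ge c|\theta-\theta'|^2$. Thus

$$\log|Q(s)|\le U(s)+C\log(2n).$$

Comparing each node except the first with the preceding cell also gives $\log|Q(0)|\ge U(0)-C$.

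Let $p\in\mathcal P_R$ interpolate $\psi$ at the nodes. By (9),

$$\psi(s)-p(s)=-\sum_{k\ge1}\psi_k(s)\frac{Q(s)}{Q(-\zeta_k)}.$$

Here $\psi_k\le2/T$, $|Q(-\zeta_k)|\ge(1+\zeta_k/a)|Q(0)|$ and $\sum_k(1+\zeta_k/a)^{-1}\le\beta T/2$. With $\sigma\le e^{T\omega}/(2\alpha)$ and (13), this yields

$$\mathcal E\le Cn^Ce^{-(n-vT)g_0}.$$

The right side is at most $1/2$ for $n=\lceil vT+C\log T\rceil$.

*Step 4: the upper bound for critical springs.* From (9) and $\sinh^{-2}y=4\sum_kke^{-2ky}$,

$$\xi\coth\xi=1+\int_0^\infty\frac{1-\cos(2y\xi/\pi)}{\sinh^2y}\,dy .$$

Put $\chi(y):=\exp(-(\cosh y-1)/10)$, and define the even entire function

$$\Psi(\xi):=1+\int_0^\infty\frac{1-\chi(y)\cos(2y\xi/\pi)}{\sinh^2y}\,dy .$$

Then

$$\Psi(\xi)-\xi\coth\xi=\frac12\int_{\mathbb R}\frac{1-\chi(y)}{\sinh^2y}\,e^{2\mathrm iy\xi/\pi}\,dy.$$

The integrand is analytic for $0\le\operatorname{Im}y\le\pi/2$, and $\chi$ is bounded there. Moving the contour to $\operatorname{Im}y=\pi/2$ gives, for $\xi\ge0$,

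$$|\Psi(\xi)-\xi\coth\xi|\le\frac{e^{-\xi}}2\int_{\mathbb R}\frac{e^{1/10}-1+|\sinh y|/10}{\cosh^2y}\,dy\le\frac{e^{-\xi}}4. \tag{14}$$

It remains to approximate $\Psi$ on $[-\beta T,\beta T]$. Let $\eta:=(\log T)^{-1/3}$ and $Y:=(2\beta T/\pi)\sinh\eta$. On the ellipse $\xi=\beta T\cos(\theta+\mathrm i\eta)$, the inequality $|1-\cos z|\le|z|^2e^{|\operatorname{Im}z|}$ gives

$$|\Psi(\xi)|\le CT^2\max_{y\ge0}\chi(y)e^{Yy}\le CT^2(20Y)^Y .$$

Let $\tilde\Psi$ be the Chebyshev series of $\Psi$ truncated at degree $2R$. It is even, and Bernstein's ellipse estimate bounds its error by $C\eta^{-1}T^2(20Y)^Ye^{-2R\eta}$. This is at most $e^{-\beta T}/4$ once

$$R\ge\frac\beta\pi T\log T+CT(\log T)^{1/3}.$$

Take $p(s):=\tilde\Psi(T\sqrt s)/T\in\mathcal P_R$. With $\xi=T\omega$, inequality (14) and $\sinh\xi/\xi\le e^\xi$ give $|r|\le1/2$.

*Step 5: strong springs.* If $T<\pi/\nu$, then $\sigma,\gamma>0$ on $\mathcal I$. A sufficiently accurate polynomial approximation $p$ of $\psi$ and a small constant $q>0$ satisfy (7).

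Let $T\ge\pi/\nu$, and suppose (3) holds. Applying (3) at a small time bounds $\|K\|$ independently of $N$. As $N\to\infty$, choose unit eigenvectors $f$ of $S$ with eigenvalues $s\to-\pi^2/T^2$. For every gain,

$$f^*\dot\varphi((k+1)T)=\cosh(T\omega)\,f^*\dot\varphi(kT)+\sigma(s)\,f^*(S\varphi+u)(kT).$$

Here $\cosh T\omega\to-1$ and $\sigma(s)\to0$. Starting from $(\varphi,\dot\varphi)=(0,f)$, we get $|f^*\dot\varphi(kT)|\to1$ for each fixed $k$. This contradicts (3). ∎

**Remark 1 (Sources).** Part (c) is the classical pathological sampling phenomenon [9]. The comparison through divided differences goes back to Bernstein, and Step 3 uses the standard discretization of a weighted equilibrium measure [10]. Degrees of order $T\log T$ also arise for the fast decreasing polynomials of Ivanov and Totik [11], which suggested the order in (b).

### B. Alternating gains

One might expect that identical agents gain nothing from different controllers. At critical springs they gain an unbounded factor.

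**Theorem 2 (Symmetry breaking).** *For critical springs and large $T$, there are gains of radius at most $CT$, invariant under a shift by two agents, that satisfy (3) on all even rings with $\Gamma\le e^{CT}$.*

*Proof.* Let $J:=\operatorname{diag}((-1)^i)$. Since $a=4b$, we have $JSJ=aI-S$. The space splits into orthogonal planes spanned by $f_\vartheta$ and $Jf_\vartheta$, with eigenvalues $s\le a/2$ and $s':=a-s$. On such a plane, the velocity gain $P=p_0(S)+p_1(S)J$ has matrix

$$\begin{bmatrix}p_0(s)&p_1(s)\\p_1(s')&p_0(s')\end{bmatrix}.$$

We first allow nonpolynomial functions. Let $\epsilon:=e^{-2\beta T}$. Let $\phi=\phi(s)\in[0,1]$ be a smooth cutoff, equal to $1$ for $s\le a/4$ and to $0$ for $s\ge a/3$. Choose $q(s):=\epsilon^3\gamma(a-s)$ and

$$P:=\begin{bmatrix}(1-\phi)\psi(s)&-\phi\\[2pt] \phi\,\dfrac{s\sigma(s)+\epsilon}{\sigma(s')}&\psi(s')+\phi\,\dfrac{\cosh T\omega}{\sigma(s')}\end{bmatrix}.$$

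This defines smooth functions $p_0,p_1$ on $[0,a]$, since $p_0=\psi$ and $p_1=0$ near $a/2$.

On each plane, $\kappa=\epsilon^3\gamma(s)\gamma(s')$ is a scalar. Formula (8) then holds in block form, with

$$r=\operatorname{diag}(\cosh T\sqrt s,\cosh T\sqrt{s'})-\operatorname{diag}(\sigma(s),\sigma(s'))\,P=\phi\begin{bmatrix}\cosh T\omega&\sigma(s)\\-s\sigma(s)-\epsilon&-\cosh T\omega\end{bmatrix}.$$

The eigenvalues of $r$ are $\pm\phi\sqrt{1-\epsilon\sigma(s)}$. They are real, with modulus at most $1-\epsilon T/2$. Moreover, $e^{-CT}\le\kappa\le C\epsilon^2$. Both eigenvalues therefore satisfy (7) with margin $e^{-CT}$.

The blocks of $M$ commute, so its characteristic polynomial is the product of the two corresponding quadratics. Its spectral radius is thus at most $1-e^{-CT}$. Since $\|M\|\le e^{CT}$, Cramer's rule gives $\|(zI-M)^{-1}\|\le e^{CT}$ for $|z|\ge1$.

Consequently there is a constant $C_1$, independent of $\phi$, such that changing $p_0,p_1,q$ by at most $e^{-C_1T}$ preserves this resolvent bound up to a factor two. Cauchy's formula and compactness then give (3) with $\Gamma\le e^{CT}$.

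Now choose $\phi$ with $|\phi^{(j)}|\le(Cn)^j$ for $j\le n$. Such a cutoff is obtained by convolving an indicator function with $n$ bumps of width $c/n$. All other factors in $p_0,p_1,q$ are analytic and bounded by $e^{CT}$ in fixed complex neighborhoods of the points where they are used. Indeed, division by $\sigma$ occurs only at arguments of at least $a/4$. Thus the $n$th derivatives are at most $e^{CT}(Cn)^n$.

For $R\ge2n$, Jackson's theorem [12] bounds the error of approximation from $\mathcal P_R$ by $(C/R)^n$ times the maximum of the $n$th derivative. Taking $R$ to be a large constant multiple of $n$ makes this error at most $e^{CT-n}$. Hence some $n=O(T)$ suffices. ∎

**Remark 2 (Price of the improvement).** By Theorem 1(b), every uniformly stabilizing family of radius $O(T)$ on even rings has overshoot $e^{\Omega(T)}$. The exponential overshoot in Theorem 2 is therefore unavoidable.

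### C. Event-triggered transmission

A *synchronous schedule* is a subset of $\{0,\delta,2\delta,\dots\}$, containing $0$, at whose elements all agents transmit. Let $n(t)$ count its elements in $[0,t)$. Its *rate* is $\liminf_{t\to\infty}n(t)/t$. The schedule may depend arbitrarily on the plant and the initial state, so every synchronous ETS is covered.

**Theorem 3 (Average transmission rate).** *The following hold for all $a,b>0$.*

*(a) Let $K$ be homogeneous with radius $R$, and let $N\ge CR^2$. Suppose that every initial state admits a synchronous schedule that keeps the state bounded. Then, for almost every initial state, every such schedule has rate at least $c/R$.*

*(b) For $R\ge C$, some homogeneous gain of radius $R$ and some fixed synchronous schedule of rate at most $C/R$ achieve (3) on all rings.*

We use the following inequality of Tijdeman [13]. If $D(z)=\sum_jP_j(z)e^{\lambda_jz}$, with polynomials $P_j$, $|\lambda_j|\le T$ and $d=\sum_j(1+\deg P_j)$, then

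$$\max_{|z|\le9\varrho}|D|\le9^de^{10\varrho T}\max_{|z|\le\varrho}|D|. \tag{15}$$

The final counting step is related to the volume bounds for switched systems in [14].

*Proof.* (a) Fix $\mathcal W=[\omega_1,\omega_2]\subset(0,\infty)$ with $a-4b<\omega_1^2<\omega_2^2<a$. Each $\omega\in\mathcal W$ corresponds to one $\vartheta\in(0,\pi)$, with $\sin\vartheta\ge c$. The ring modes in $\mathcal W$ have spacing between $c/N$ and $C/N$. Put $K_*:=\max_{\mathcal W}(|s+q|+|p|)$.

*Step 1: $K_*\ge c$.* In a mode of $\mathcal W$, the variables $z_\pm:=\dot\varphi\pm\omega\varphi$ satisfy $\dot z_\pm=\pm\omega z_\pm+u$. If $K_*$ is small, then $|u|\le\frac\omega2\max|z_\pm|$, with $z_\pm$ evaluated at the last transmission.

Suppose $|z_-|\le|z_+|$ at that transmission. After a time $t$, the modulus of $z_+$ has grown by a factor of at least $(1+e^{\omega t})/2\ge e^{\omega t/2}$, while $|z_-|$ has not exceeded the old $|z_+|$. Every nonzero such state therefore diverges under all schedules, contrary to the hypothesis.

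*Step 2: long intervals.* By (6) and Step 1, on $\mathcal W$ we have

$$\det\Phi_T=1+(s+q)\gamma-p\sigma=\frac{e^{T\omega}}{2\omega^2}(s+q-p\omega)+O(K_*).$$

Both $\operatorname{Re}(s+q-p\omega)$ and $\operatorname{Im}(s+q-p\omega)/\sin\vartheta$ are polynomials in $\omega$ of degree at most $2R+1$. Their even parts come from $s+q$ and their odd parts from $p\omega$. Hence one of them, say $G$, satisfies $\max_{[-\beta,\beta]}|G|\ge cK_*$.

By the Remez inequality, $\mathcal W':=\{\omega\in\mathcal W:|G|\ge e^{-CR}K_*\}$ has at least half the length of $\mathcal W$. It has $O(R)$ components. For a suitable $C_2$, we conclude that

$$|\det\Phi_T|\ge e^{\omega_1T-CR}\quad\text{on }\mathcal W'\text{ whenever }T\ge C_2R. \tag{16}$$

*Step 3: short intervals.* Let $T<C_2R$ be a positive multiple of $\delta$. The function $D(\omega):=\omega^2\operatorname{Re}\det\Phi_T$ extends to an exponential polynomial with exponents $0,\pm T$ and $d\le6R+6$. At $\omega=2\pi\mathrm i/\delta$, both $\sigma$ and $\gamma$ vanish. Thus $|D|=4\pi^2/\delta^2$ there, whatever the gain.

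Let $\varrho:=\beta+2\pi/\delta$, and let $\omega_0$ maximize $|D|$ on $|\omega|\le\varrho$. Then $|D(\omega_0)|\ge c$. By (15), $|D|\le e^{CR}|D(\omega_0)|$ on $|\omega-\omega_0|\le8\varrho$.

Jensen's formula shows that $D$ has at most $CR$ zeros $\xi_{T,j}$ in the disc $|\omega-\omega_0|<4\varrho$. Divide $D$ by the Blaschke product of these zeros in that disc. Harnack's inequality for the logarithm of the modulus of the quotient gives

$$|\det\Phi_T|\ge e^{-CR}\prod_j|\omega-\xi_{T,j}|,\qquad\omega\in\mathcal W. \tag{17}$$

*Step 4: averaging over modes.* There are $O(R)$ short interval lengths, and hence $O(R^2)$ zeros in total. From the ring modes in $\mathcal W'$, remove those within distance $1/N$ of a zero. For $N\ge CR^2$, at least $cN$ modes remain.

The $j$th nearest remaining mode to any of these zeros is at distance at least $cj/N$. The average of $\log|\omega-\xi_{T,j}|$ over the remaining modes is therefore at least $-C$. By (16) and (17), the average of $\log|\det\Phi_T|$ is at least $\omega_1T-CR$ for every admissible $T$.

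At a clock time $t$, the transition matrix $\Pi$ of a schedule is a product of $n(t)$ interval maps, the last possibly truncated. Some mode thus has determinant of modulus at least $e^{\omega_1t-CRn(t)}$. For small $c_1$, this shows that

$$n(t)\le c_1t/R\quad\Longrightarrow\quad\|\Pi\|\ge e^{\omega_1t/4}.$$

*Step 5: counting schedules.* For each such $\Pi$, the initial states with $\|\Pi x(0)\|\le e^{\omega_1t/8}$ lie in a slab of width $2e^{-\omega_1t/8}$. If $c_1$ is small, at most $e^{\omega_1t/16}$ schedules on $[0,t)$ have $n(t)\le c_1t/R$. The total volume of their slabs inside any fixed ball is therefore summable over clock times $t$.

By the Borel–Cantelli lemma, for almost every $x(0)$ and all large $t$, every schedule with $n(t)\le c_1t/R$ has $\|x(t)\|>e^{\omega_1t/8}$. This proves (a).

(b) For $T=\delta$, both $\sigma$ and $\gamma$ are positive on $\mathcal I$. The conditions $r=-1/2$ and $\kappa=1/2$ define functions $p,q$ that are analytic near $\mathcal I$. By (6), they make $\Phi_\delta$ nilpotent. Approximating them from $\mathcal P_R$ gives a bounded gain with $\|\Phi_\delta^2\|\le Ce^{-cR}$ and $\|\Phi_H\|\le Ce^{CH}$ for all $H\ge0$.

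Repeat the intervals $\delta,\delta,H$, where $H$ is a small constant multiple of $R$, rounded down to the clock. For large $R$, each cycle contracts the state by at least one half. ∎

**Remark 3 (Comparison).** For homogeneous gains, aperiodic synchronous transmission beats periodic transmission by a factor $\Theta(1)$, $\Theta(\log R)$ or $\Theta(R)$ in the three regimes. A fixed schedule of bursts attains this order, so letting the times depend on the state can improve only the constant.

### D. General underactuated agents

**Theorem 4 (Linear lower bound).** *Consider (4). Suppose that $\det(\lambda I-F(\mu))$ has an irreducible factor in $\mathbb C[\lambda,\mu]$ whose degree $d$ in $\lambda$ exceeds $\operatorname{rank}B_0$. Suppose also that this factor has a root with $\operatorname{Re}\lambda>0$ for some $\mu\in[0,4]$. Then, for large $T$,*

$$R_\Gamma(T)\ge cT-C\log(e\Gamma).$$

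*Proof.* Take $\bar K$ from Lemma 1 and put $E:=F+B_0\bar K$. Formula (5) at a small time gives $\|E\|\le C\Gamma$ on $[0,4]$. Since $E$ has degree at most $R$, it follows that $\|E\|\le\Gamma e^{CR}$ on any fixed compact subset of $\mathbb C$.

After finitely many values of $\mu$ are removed, the zero set of the factor is a connected $d$-sheeted Riemann surface $\mathcal X$. Choose a nonzero left null vector $w(\lambda,\mu)$ of $\lambda I-F(\mu)$ over its function field, and clear denominators. Then $w$ has finitely many zeros, and $wE$ is holomorphic on $\mathcal X$.

Over some subinterval of $[0,4]$ there is an arc of $\mathcal X$ on which $\operatorname{Re}\lambda\ge c$. On this arc,

$$w(\Phi_T-I)=\frac{e^{\lambda T}-1}\lambda\,wE,$$

so $\|wE\|\le C\Gamma e^{-cT}$.

Fix $\mu_0$ at which the $d$ roots $\lambda_j$ are distinct and nonzero, and the corresponding vectors $w_j$ are nonzero. Take a relatively compact connected domain in $\mathcal X$ containing the arc and these $d$ points. The two-constants theorem gives

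$$\|w_jE(\mu_0)\|\le\Gamma e^{CR-cT},\qquad j=1,\dots,d.$$

Since $d>\operatorname{rank}B_0$, there is $y\ne0$ with $\sum_jy_jw_jB_0=0$. Then

$$\sum_jy_jw_jE(\mu_0)=\sum_jy_j\lambda_jw_j .$$

The right side does not depend on the gain. It is nonzero because the $w_j$ are linearly independent. Hence $c\le\Gamma e^{CR-cT}$. ∎

**Remark 4 (Full actuation).** The condition on $d$ cannot be omitted. For $\dot x=Sx+u$, the radius-one law $u=-(S+\epsilon I)\hat x$ gives $\Phi_T=I-\epsilon\int_0^Te^{S\tau}d\tau$. For every $T$, this is Schur when $\epsilon>0$ is small.

### E. Consequences for data-driven design

The ETS of [1] is tested every $T$ time units. Agent $i$ transmits when $\eta_i+\theta_i\rho_i<0$, where

$$\rho_i=\sigma_1^i\|x_i\|_{\Omega_i}^2+\sum_{j\sim i}\sigma_2^{ij}\|x_i-x_j\|_{\Omega_i}^2-\|x_i-\hat x_i\|_{\Omega_i}^2$$

and $\|y\|_\Omega^2:=y^\top\Omega y$. The dynamic variable obeys $\eta_i^+=(1-\lambda_i)\eta_i+\rho_i$, with $\rho_i$ evaluated after any transmission. The parameters satisfy $\lambda_i,\theta_i>0$ and $1-\lambda_i-1/\theta_i\ge0$, so a nonnegative $\eta_i$ stays nonnegative [1, Lemma 2].

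**Corollary 1 (Data-driven ETS).**

*(i) Suppose this ETS, with any parameters, gives $\|x(t)\|\le\Gamma\|x(0)\|$ for the true plant on infinitely many rings. Then the radius obeys the lower bounds of Theorems 1(a), 1(b) and 4, under their respective hypotheses.*

*(ii) Fix $T$ and gains that satisfy (3) under periodic transmission. There are $\epsilon_0>0$, weights and positive thresholds, all independent of $N$, for which the ETS stabilizes every pair $[A\ B]$ within distance $\epsilon_0$ of the exact discretization of (1).*

*Proof.* (i) No agent transmits during $(0,T)$, so Lemma 1 applies.

(ii) We use the standard argument for dynamic triggers [15]. Property (3) gives a quadratic Lyapunov function $V$ with bounds independent of $N$. For small $\epsilon_0$, it satisfies

$$V^+-V\le-\|x\|^2+C_3\|x-\hat x\|^2$$

at the sampling instants, with $C_3$ independent of $N$. Take $\Omega_i=C_3I$, and choose thresholds so small that $\sum_i\rho_i\le\frac12\|x\|^2-C_3\|x-\hat x\|^2$. Then $V+\sum_i\eta_i$ decreases at each step by at least $\frac12\|x\|^2+\sum_i\lambda_i\eta_i$. ∎

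The true plant is always consistent with its data, so part (i) holds however rich the data are. Part (ii) applies as soon as the set of consistent models lies within distance $\epsilon_0$ of the true plant.

## IV. Examples

The numbers below are evaluations of the preceding formulas; no simulation is involved.

### A. Dependence on the spring constant

The pendulums of [1] have $a=5$ and, with springs of 5 N/m, $b=5/4$. They are critical, and

$$R_{\rm hom}(T)\sim\frac{\sqrt5}\pi\,T\log T\approx0.71\,T\log T .$$

With springs of 4 N/m, we have $\alpha=1$ and $v\approx1.49$ hops per second of sampling interval. With springs of 6 N/m, we have $\nu=1$, and no gains stabilize all rings uniformly at any period $T\ge\pi$ s.

### B. Comparing decentralized and distributed controllers

Keep the parameters of [1], and consider gains that are real polynomials in $S$. With $W(s):=\omega\coth(T\omega/2)$, condition (7) reads

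$$s<s+q<pW<W^2 .$$

For decentralized gains, $s+q$ and $p$ are constants. Since $\min W=2/T$, uniform stabilization is possible exactly when $T<2/\sqrt5\approx0.89$ s.

For nearest-neighbor gains, $q$ can be a small positive constant. It remains to find an affine $p$ with $s/W<p<W$. By (9), $W$ is concave in $s$, so such a $p$ exists exactly when the chord of $W$ lies above $s/W$. With $Y=\beta T/2$, this means

$$\frac{y\tanh y-1}{y^2}<\frac{Y\coth Y-1}{Y^2}\qquad\text{for all }0<y\le Y .$$

The threshold is $Y\approx2.69$, or $T\approx2.40$ s. One hop of communication thus lengthens the admissible interval by a factor of about 2.7.

## V. Concluding Remarks

For rings of inverted pendulums under static sample-and-hold control, the radius of the gain limits the sampling interval even when the model is exact. We determined this limit sharply for homogeneous gains and for arbitrary gains with polynomial overshoot. For homogeneous gains, we also found the order of the improvement that synchronous event-triggering can provide.

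The designs in Theorems 1 and 3 are polynomials in $L$, so they also work on open chains. The lower bounds were proved for rings and do not cover controllers with additional memory. Two questions remain open: whether the rate bound $c/R$ extends to asynchronous schedules, and whether a radius of order $T$ is still necessary, at weak or critical springs, for arbitrary gains with unrestricted overshoot.
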